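\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}

\newcommand{\gh}{\hat{\gamma}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\ch}{\operatorname{ch}}

\begin{document}

\title{Turning Points of Random Block Maxima:\\ From Tail Index Plots to Descartes' Rule of Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The appeal of Wager's random block maxima estimator of a tail index is the smoothness of its plot against the threshold. We ask how many times this plot changes direction. If $k^*$ is the threshold that balances bias and variance, the answer is $\frac{\sqrt3}{2\pi}\log k^*$, with Gaussian fluctuations. The plot crosses the true index about $\frac{1}{2\pi}\log k^*$ times, and its tail portion fails to cross it with probability $(k^*)^{-3/16+o(1)}$. Reading off the estimate at the last turning point attains the optimal rate. Behind the constants is an identity: for Pareto data, the plot is the sequence that Descartes' rule of signs inspects to count the roots of a Kac polynomial in $(0,1)$. We also prove that, for general Kac polynomials, this rule overcounts by a tight amount, which for atomless coefficients has a universal limit law.
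\end{abstract}

\section{Introduction}
\label{sec:intro}

The tail index $\gamma>0$ of a heavy-tailed distribution is usually estimated by looking at a picture. Given positive data with order statistics $X_{1,n}\le\dots\le X_{n,n}$, one forms the scaled log spacings and the estimator of \citet{hill},
\[
Z_j=j\log\frac{X_{n-j+1,n}}{X_{n-j,n}},\qquad H_k=\frac1k\sum_{j=1}^kZ_j,
\]
plots $H_k$ against $k$, and searches for a flat stretch. The plot is very rough, and much work has gone into making it easier to read. \citet{resnick} average it over a window, \citet{dhr} rescale its axis, and \citet{belzile} review the many rules that try to replace the eye altogether.

\citet{wager} obtained a far smoother plot by subsampling. Let $M(s)$ be the average, over all subsamples of size $s$, of the log of the subsample maximum. His Random Block Maxima (RBM) estimator is
\[
\gh(s)=s\,\bigl(M(s)-M(s-1)\bigr),\qquad 2\le s\le n,
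\]
and it is plotted against $k=2n/s$. Related estimators have since been studied by \citet{abm}, and \citet{osz} develop a general theory of such extreme $U$-statistics.

Part of Wager's case for the estimator is that it leaves the analyst few local optima to choose from. But how few? His theory shows that, on a window where $k$ varies by a bounded factor, the rescaled plot converges to a smooth Gaussian process. This does not bound the number of turning points, even within the window, since uniform convergence does not see small oscillations. An analyst also looks at all thresholds together. We are not aware of any earlier count of the turning points or level crossings of the RBM plot.

In this paper we count both, over the entire plot and under the hypotheses of Wager's central limit theorem. In particular, we do not assume that the data have a density. Write $k^*$ for the threshold at which bias and standard deviation are comparable.
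\begin{itemize}
\item Up to an error that is bounded in probability, the numbers of turning points and of crossings of $\gamma$ equal the numbers of zeros of two stationary Gaussian processes on an interval of length $\log k^*$. They are asymptotically normal, centered at $\frac{\sqrt3}{2\pi}\log k^*$ and $\frac1{2\pi}\log k^*$ (Theorem \ref{theo:count}).
\item Once a bounded number of the smallest block sizes are set aside, the plot stays on one side of $\gamma$ with probability $(k^*)^{-3/16+o(1)}$ (Theorem \ref{theo:miss}).
\item The last turning point is a rate-optimal threshold. So is the one chosen by Wager's selection rule, which he analyzed only for the limiting process (Theorem \ref{theo:thresh}).
\end{itemize}

The constants $1/(2\pi)$ and $3/16$ are familiar from the theory of polynomials with independent coefficients. There, the number of real roots was studied by \citet{kac} and \citet{maslova}, and \citet{nnv} found its mean up to a bounded error. \citet{dpsz} showed that the probability of having no real root decays as a power of the degree; the exponent was derived by \citet{ps} and proved by \citet{ftz}. As we explain in section \ref{sec:poly}, the RBM plot is tied to such a polynomial by an exact identity. Its crossings, however, do not count the roots. They count the upper bound on the roots that is given by Descartes' rule of signs.

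Less is known about this bound. \citet{soze} applies Descartes' rule to a different transform of the polynomial, and obtains an $O(\log n)$ bound in expectation for arbitrary exchangeable coefficients. \citet{ergur} use polylogarithmic bounds in their average-case analysis of root isolation. For centered coefficients with slightly more than two moments, we show that the rule is exact up to a tight error, and for atomless coefficients we show that this error has a universal limit law (Theorem \ref{theo:descartes}).

Our use of strong approximation, and the division of a logarithmic scale into a bulk and its edges, follow \citet{dpsz}. The additional ingredient is to approximate the differences of the plot along with its values. The errors decay exponentially with the distance from the edges, which is fast enough to match sign changes with Gaussian zeros one by one.

\section{Random Block Maxima and Random Polynomials}
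\label{sec:poly}

We write $\ch(\cdot)$ for the number of sign changes of a sequence after its zero terms are deleted, and set
\[
w_{s,j}=\binom{n-j}{s-1}\Big/\binom ns .
\]
This is the probability that $j$ is the least element of a random $s$-subset of $\{1,\dots,n\}$, so $\sum_jw_{s,j}=1$. Proofs are collected in the Appendix.

\begin{lemm}
\label{lemm:identity}
For any positive data and $2\le s\le n$, we have $\gh(s)=\sum_{j=1}^{n-1}w_{s,j}Z_j$. Thus, for every $c\in\RR$,
\begin{equation}
\label{eq:identity}
\sum_{j=1}^{n-1}(Z_j-c)(1+y)^{n-j}=(n-1)(H_{n-1}-c)+\sum_{s=2}^n\binom ns\bigl(\gh(s)-c\bigr)y^{s-1}.
\end{equation}
Moreover, $\ch\bigl(\gh(s)-c:2\le s\le n\bigr)\le\ch\bigl(H_k-c:1\le k<n\bigr)$.
\end{lemm}

The RBM plot therefore never crosses a level more often than the Hill plot does. For Pareto data the $Z_j$ are independent exponential variables with mean $\gamma$. With $c=\gamma$, the left side of \eqref{eq:identity} is then a Kac polynomial in $1+y$, and the right side displays the RBM plot as its sequence of normalized Taylor coefficients at $1$.

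\section{Asymptotics of the RBM Plot}
\label{sec:asymp}

Let the data be drawn independently from a distribution $F$ on $(0,\infty)$, and let $U$ be the left-continuous inverse of $1/(1-F)$. We consider two settings. In the \emph{Pareto case}, $U(y)$ is proportional to $y^\gamma$, and we put $L=\log n$. In the \emph{second-order case}, we make the assumptions of Theorem 3.3 of \citet{wager}:
\begin{equation}
\label{eq:second}
\lim_{y\to\infty}\frac{U(yx)/U(y)-x^\gamma}{A(y)}=x^\gamma\,\frac{x^\rho-1}{\rho}\quad(x>0),
\qquad \lim_{x\downarrow0}F(x)\,x^{-1/\beta}=0,
\end{equation}
where $\gamma,\beta>0$, $\rho<0$, and $A(y)\to0$ has constant sign $\chi\in\{-1,1\}$. The function $|A|$ is regularly varying with index $\rho$. We choose $s^*=s^*(n)\to\infty$ with $nA(s^*)^2/s^*\to1$, and put
\[
t^*=\frac n{s^*},\qquad k^*=2t^*,\qquad L=\log t^*\sim\frac{-2\rho}{1-2\rho}\,\log n .
\]

With $\nabla g(s)=g(s)-g(s+1)$, the numbers of crossings and of turning points are
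\[
N_{0,n}=\ch\bigl(\gh(s)-\gamma:2\le s\le n\bigr),\qquad
N_{1,n}=\ch\bigl(\nabla\gh(s):2\le s<n\bigr).
\]
Let $G_0$ be a centered stationary Gaussian process with covariance $\frac12\sech(\tau/2)$. Then $G_1=G_0'-G_0/2$ has covariance $\frac14\sech^3(\tau/2)$. After centering, Wager's RBM process is $\sqrt2\gamma e^{-\tau/2}G_0(\tau)$, and its derivative is $\sqrt2\gamma e^{-\tau/2}G_1(\tau)$.

\begin{theo}
\label{theo:count}
In both the Pareto and the second-order case, the samples can be constructed together with $G_0$ so that
\begin{equation}
\label{eq:coupling}
N_{q,n}=\#\{\tau\in[0,L]:G_q(\tau)=0\}+O_P(1),\qquad q=0,1.
\end{equation}
Consequently, there are absolute constants $\omega_0,\omega_1>0$ such that
\[
\frac{N_{0,n}-\frac1{2\pi}L}{\sqrt L}\Rightarrow\mathcal N(0,\omega_0^2),\qquad
\frac{N_{1,n}-\frac{\sqrt3}{2\pi}L}{\sqrt L}\Rightarrow\mathcal N(0,\omega_1^2).
\]
\end{theo}

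On average, then, the plot turns once each time $k$ is multiplied by $e^{2\pi/\sqrt3}\approx38$, and it meets the truth once each time $k$ is multiplied by $e^{2\pi}\approx535$. With crossings this scarce, it is natural to ask how often there are none. The first few values of $s$ reflect the body of $F$ and may force a crossing, so we leave them out.

\begin{theo}
\label{theo:miss}
In both cases there is an integer $s_0=s_0(F)$, equal to $2$ in the Pareto case, such that for every fixed $s_1\ge s_0$,
\[
\PP\bigl[\ch\bigl(\gh(s)-\gamma:s_1\le s\le n\bigr)=0\bigr]=\exp\Bigl\{-\Bigl(\frac3{16}+o(1)\Bigr)L\Bigr\}.
\]
\end{theo}

This probability is $n^{-3/16+o(1)}$ for Pareto data, and $n^{-1/8+o(1)}$ for Fr\'echet data, where $\rho=-1$.

\subsection{The Same Counts for the Hill Plot}

For Pareto data, $k(H_k-\gamma)$ is a centered random walk. The Hill plot thus crosses $\gamma$ on the order of $\sqrt n$ times, and avoids it with probability of order $n^{-1/2}$. Since $(k+1)(H_{k+1}-H_k)=Z_{k+1}-H_k$, the law of large numbers shows that it turns at a fraction $2e^{-1}(1-e^{-1})\approx0.47$ of all thresholds. Subsampling brings both counts down to order $\log n$. The price is that the range of the plot is less likely to contain the true value.

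\section{Threshold Selection}
\label{sec:thresh}

The proof of Theorem \ref{theo:count} shows that the plot stops turning once bias overtakes noise. This suggests reporting the estimate at the last turning point in $k$, that is, the first in $s$. To stay out of the body of $F$, fix integers $s_n\to\infty$ with $s_n=n^{o(1)}$, for example $s_n=\lceil\log n\rceil$, and let
\[
\hat s=\min\bigl\{s_n<s<n:\nabla\gh(s-1)\,\nabla\gh(s)\le0\bigr\},
\]
with $\hat s=n$ if the set is empty. We also consider the rule of \citet{wager} on the same range. It chooses a minimizer $\tilde s$ of
\begin{equation}
\label{eq:rule}
\left(\frac{\nabla\gh(s)}{\log(1+1/s)}\right)^2+\frac{s\,\gh(s)^2}{4n},\qquad s_n\le s<n .
\end{equation}

\begin{theo}
\label{theo:thresh}
In the second-order case, the random function
\[
\Phi(\sigma)=\gamma\sqrt\sigma\,G_0(-\log\sigma)+\chi\,\Gamma(1-\rho)\,\sigma^\rho,\qquad\sigma>0,
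\]
almost surely has a smallest critical point $\hat\sigma$, and
\[
\Bigl(\hat s/s^*,\ \sqrt{t^*}\bigl(\gh(\hat s)-\gamma\bigr)\Bigr)\Rightarrow\bigl(\hat\sigma,\Phi(\hat\sigma)\bigr).
\]
Moreover, $\log(\tilde s/s^*)$ and $\sqrt{t^*}(\gh(\tilde s)-\gamma)$ are bounded in probability.
\end{theo}

The rate $(t^*)^{-1/2}$ is that of the Hill estimator at its oracle threshold. \citet{dk} attain it, with the oracle constant, by estimating $\rho$. The rules of \citet{ck} and \citet{bt} avoid estimating $\rho$ at the cost of a power of $\log\log n$, and Carpentier and Kim show that such a loss is unavoidable for bounds that are uniform over second-order classes. Theorem \ref{theo:thresh} concerns a fixed $F$. It involves neither an estimate of $\rho$ nor a loss in rate.

\section{Descartes' Rule of Signs}
\label{sec:descartes}

Now let $\xi_1,\xi_2,\dots$ be independent and identically distributed, with mean $0$, variance $1$ and a finite absolute moment of some order greater than $2$. Let $\nu_n$ be the number of roots in $(0,1)$, with multiplicity, of the Kac polynomial $f_n(x)=\sum_{j=1}^n\xi_jx^{j-1}$. The standard way to bound $\nu_n$ is to map $(0,1)$ onto $(0,\infty)$ and expand:
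\begin{equation}
\label{eq:P}
P_n(y)=(1+y)^{n-1}f_n\Bigl(\frac1{1+y}\Bigr)=\sum_{s=1}^n\binom ns e_s\,y^{s-1},\qquad e_s=\sum_{j=1}^nw_{s,j}\,\xi_j .
\end{equation}
By Descartes' rule, $\bar\nu_n=\ch(e_1,\dots,e_n)$ exceeds $\nu_n$ by a nonnegative even integer. (If $f_n\equiv0$, we set both to $0$.) For a Brownian motion $W$, define $\Psi(z)=\int_0^1e^{zx}\,dW(x)$ and
\[
\Delta_M=\ch\bigl(\Psi(0),\Psi'(0),\dots,\Psi^{(M-1)}(0)\bigr)-\#\{z\in(0,M):\Psi(z)=0\}.
\]

\begin{theo}
\label{theo:descartes}
The overcount $\bar\nu_n-\nu_n$ is bounded in probability. As $M\to\infty$, $\Delta_M$ converges in probability to a random variable $\Delta$ with values in $\{0,2,4,\dots\}$ and unbounded support. If the law of $\xi_1$ has no atoms, then
\[
\bar\nu_n-\nu_n\Rightarrow\Delta .
\]
\end{theo}

The limit does not depend on the law of the coefficients. This law does affect the roots that stay away from $1$; see \citet{lam} for its role in the expected number of roots. Descartes' rule eventually counts those roots exactly, so they cancel from the difference.

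\section{Conclusion}

We have counted the turning points and crossings of the whole RBM plot up to a bounded error, found the exponent with which the plot misses the true index, and shown that its last turning point is a rate-optimal threshold. The same analysis measures how much Descartes' rule loses on a Kac polynomial.

Our results are asymptotic. Since $L$ grows slowly, the bounded term in \eqref{eq:coupling} may be comparable to the main term at practical sample sizes. We have not treated $\rho=0$, and we do not know the law of $\Delta$ in closed form. It would be of particular interest to compute $\PP[\Delta=0]$, the limiting probability that Descartes' rule is exact.

\newpage
\section{Appendix: Proofs}

Throughout, $n$ is large. Positive constants $C,c$ may depend on the underlying distribution and on the order of a difference. We write $(x)_l$ for the falling factorial, and
\[
t=\frac ns,\qquad\tau_s=\log t,\qquad u=\frac jt,\qquad\varepsilon=\frac1s+\frac1t,\qquad D_q=s^q\nabla^q .
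\]
Differences act on $s$. We call the $\tau_s$ grid points. With $w_{s,j}=0$ for $j>n-s+1$, put
\[
v_{s,j}=w_{s,j}-w_{s,j+1},\qquad a_{s,j}=jw_{s,j}-(j-1)w_{s,j-1},\qquad\varphi_q(u)=-(u^qe^{-u})' .
\]
We will use Bulinskaya's lemma \citep[see][]{aw}: a $C^1$ process whose one-dimensional densities are locally uniformly bounded almost surely has only simple zeros.

\subsection{Preparatory Lemmas}

\begin{lemm}
\label{lemm:weights}
Fix $q\ge0$.

(a) Uniformly in $4\le s\le n/2$ and $j\ge1$, each of
\[
tD_qw_{s,j}-\varphi_q(u),\qquad t^2D_qv_{s,j}+\varphi_q'(u),\qquad tD_qa_{s,j}-(u\varphi_q(u))'
\]
is $O(\varepsilon e^{-u/4})$.

(b) Fix $p_0\in(0,1)$. For $p_0n\le s\le n-q$ we have $|n^q\nabla^qw_{s,j}|\le C(p_0)\,j^q(1-p_0)^j$. For fixed $j$, uniformly in these $s$ and with $p=s/n$,
\[
n^q\nabla^qw_{s,j}-(-\partial_p)^q\bigl[p(1-p)^{j-1}\bigr]\to0 .
\]
\end{lemm}

\begin{proof}
Let $Q^N_{m,i}=(N-m)_i/(N)_i$ for $0\le i\le N-m$, and let it be $0$ for other $i$. Then $Q^N_{m,i}\le(1-m/N)^i$ for $i\ge0$. For differences in $m$, Pascal's rule gives
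\begin{equation}
\label{eq:pascal}
\nabla^lQ^N_{m,i}=\frac{(i)_l}{(N)_l}\,Q^{N-l}_{m,i-l},\qquad m+l\le N .
\end{equation}
Since $w_{s,j}=Q^n_{s,j-1}-Q^n_{s,j}$, the bound in (b) follows. The limit holds because $w_{s,j}$ is a polynomial of degree $j$ in $s/n$ whose coefficients converge to those of $p(1-p)^{j-1}$.

For (a), let $x=mi/N$ and $\theta=(m+i)/N$. If $\theta\le1/2$, the inequality $\log(1-z)\ge-z/(1-z)$ gives $Q^N_{m,i}\ge e^{-x/(1-\theta)}\ge e^{-x}(1-2\theta x)$. Hence, whatever the value of $\theta$,
\begin{equation}
\label{eq:Q}
0\le e^{-x}-Q^N_{m,i}\le2\theta(1+x)e^{-x},\qquad i\ge0.
\end{equation}
Both $w_{s,j}$ (with $r=1$) and $v_{s,j}$ (with $r=2$) have the form $\alpha_s\beta_s$, where $\alpha_s=(s)_r/(n)_r$ and $\beta_s=Q^{n-r}_{s-r,j-1}$. Apply \eqref{eq:pascal} to $\beta_s$, and then \eqref{eq:Q} with $(N,m,i)=(n-r-l,\,s-r,\,j-1-l)$. Here $\theta$ and $|x-u|$ are $O(\varepsilon(1+u))$, and $x\ge u/2-C$. Therefore
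\[
s^l\nabla^l\beta_s=u^le^{-u}+O(\varepsilon e^{-u/3}),\qquad l\le q .
\]
This also holds when $j\le l$, since then the left side vanishes and $u=O(\varepsilon)$. Next,
\[
t^rs^{q-l}(\nabla^{q-l}\alpha)_{s+l}=(-1)^{q-l}(r)_{q-l}+O(1/s).
\]
The product rule $\nabla^q(\alpha\beta)_s=\sum_l\binom ql(\nabla^{q-l}\alpha)_{s+l}\nabla^l\beta_s$ now yields
\[
t^rD_q(\alpha\beta)_s=\sum_{l=0}^q\binom ql(-1)^{q-l}(r)_{q-l}\,u^le^{-u}+O(\varepsilon e^{-u/3}).
\]
The sum is $\varphi_q(u)$ for $r=1$ and $-\varphi_q'(u)$ for $r=2$. The last estimate follows from $a_{s,j}=w_{s,j}-(j-1)v_{s,j-1}$.
\end{proof}

We next approximate the sums $e_s$ from \eqref{eq:P}. Let the $\xi_j$ be as in section \ref{sec:descartes}, with partial sums $S_j$. By \citet{kmt} and \citet{major}, they can be constructed together with a Brownian motion $W$ so that $S_j-W(j)=o(j^{1/r})$ almost surely for some $r>2$. If $|\xi_1|$ has an exponential moment, one can arrange that $\PP[\max_{j\le m}|S_j-W(j)|>C\log m+x]\le Ce^{-cx}$ for all $m$ and $x>0$. Thus, for some $\delta\in(0,1/2)$,
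\[
\Xi=\sup_{x\ge0}\frac{|S_{\lceil x\rceil}-W(x)|}{(1+x)^{1/2-\delta}}
\]
is almost surely finite, and in the second case it has all moments. With $t=e^\tau$, define
\begin{gather*}
G_q(\tau)=t^{-1/2}\int_0^\infty\varphi_q(x/t)\,dW(x)=-t^{-3/2}\int_0^\infty\varphi_q'(x/t)\,W(x)\,dx,\\
\Lambda(\tau)=t^{-3/2}\int_0^\infty e^{-x/(4t)}\,|W(x)|\,dx .
\end{gather*}
These processes are jointly stationary by Brownian scaling. The identity $-u\varphi_q'=\varphi_{q+1}-(q-1)\varphi_q$ and the bound $|\varphi_q'(u)|\le Ce^{-u/4}$ give
\begin{equation}
\label{eq:G}
G_q'=G_{q+1}-(q-\tfrac12)G_q,\qquad|G_q|\le C\Lambda .
\end{equation}
The It\^o isometry shows that $G_0$ has covariance $\frac12\sech(\tau/2)$, so $G_0$ and $G_1$ are as in section \ref{sec:asymp}. The variable $\sup_{[0,1]}\Lambda\le e^{3/2}\Lambda(1)$ has all moments. A union bound over unit intervals therefore gives, for any $\tau_0$ and $K\ge1$,
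\begin{equation}
\label{eq:Lambda}
\PP\bigl[\Lambda(\tau)\le(\tau-\tau_0)^2\text{ whenever }|\tau-\tau_0|\ge K\bigr]\ge1-C/K .
\end{equation}
Finally, let
\[
B_n(p)=p\,f_n(1-p),\qquad B(p)=\sum_{j\ge1}\xi_j\,p(1-p)^{j-1}.
\]
Almost surely $\xi_j=O(j)$, so $B$ is analytic for $|1-p|<1$. It is almost surely not constant, since that would force all the $\xi_j$ to be equal.

\begin{lemm}
\label{lemm:noise}
Fix $q\ge0$.

(a) For $4\le s\le n/2$, we have $|\sqrt t\,D_qe_s-G_q(\tau_s)|\le C\bigl(\Xi t^{-\delta}+\varepsilon\Lambda(\tau_s)\bigr)$.

(b) If $q\le1$, the same bound holds for $\sqrt t\,(-p\partial_p)^qB_n(p)$ in place of $\sqrt t\,D_qe_s$, at $p=s/n$ and for real $s\in[4,n/2]$, after adding $C\varepsilon|S_n|/\sqrt n$ to the right side.

(c) For each $p_0\in(0,1)$, almost surely $n^q\nabla^qe_s-(-1)^qB^{(q)}(s/n)\to0$ uniformly in $p_0n\le s\le n-q$.
\end{lemm}

\begin{proof}
Summation by parts gives $e_s=\sum_jv_{s,j}S_j$. By Lemma \ref{lemm:weights}(a),
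\[
\sqrt t\,D_qe_s=t^{-3/2}\int_0^\infty\Bigl(-\varphi_q'(x/t)+O\bigl(\varepsilon e^{-x/(4t)}\bigr)\Bigr)S_{\lceil x\rceil}\,dx .
\]
Replacing $S_{\lceil x\rceil}$ by $W(x)$ costs at most $C\Xi t^{-\delta}$, and (a) follows. Similarly,
\[
B_n(p)=\sum_{j<n}p^2(1-p)^{j-1}S_j+p(1-p)^{n-1}S_n .
\]
Since $(1-p)^{j-1}=e^{-u}+O(p(1+u)e^{-u})$ for $p\le1/2$, we have
\[
t^2(-p\partial_p)^q\bigl[p^2(1-p)^{j-1}\bigr]1\{j<n\}=-\varphi_q'(u)+O(\varepsilon e^{-u/4}),\qquad q=0,1;
\]
for $j\ge n$ this holds because $u\ge s$. The sum is then handled as in (a). The last term contributes at most $Cs^{3/2}e^{-s}|S_n|/\sqrt n$, which proves (b). Part (c) follows from Lemma \ref{lemm:weights}(b) by dominated convergence.
\end{proof}

To apply this to the data, take $\xi_j=E_j-1$ with $E_j$ standard exponential. By R\'enyi's representation, the $V_j=\exp(-\sum_{i=j}^nE_i/i)$ are uniform order statistics, and we may set $X_{n-j+1,n}=U(1/V_j)$. Under \eqref{eq:second}, Theorem B.2.2 of \citet{dhf}, applied to $\log U(y)-\gamma\log y$, shows that
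\[
\log U(y)=\text{const}+\gamma\log y+h(y),\qquad h(y)\sim A(y)/\rho\quad(y\to\infty).
\]
Replacing $A$ by an equivalent function, we take $|A|$ positive, continuous and decreasing on $[1,\infty)$. With $h_j=h(1/V_j)$ we have $Z_j=\gamma E_j+j(h_j-h_{j+1})$. Lemma \ref{lemm:identity} then gives
\begin{equation}
\label{eq:split}
\gh(s)-\gamma=\gamma e_s+b_s,\qquad b_s=\sum_{j=1}^na_{s,j}h_j .
\end{equation}
In the Pareto case, $b_s=0$.

\begin{lemm}
\label{lemm:bias}
In the second-order case there are events $\Omega_n$ of probability $1-O(1/n)$, and random variables $J=J_n\ge1$ with $\PP[J>x]\le Ce^{-c\sqrt x}$, such that the following hold on $\Omega_n$ for each fixed $q\ge0$.

(a) $|D_qb_s|\le CJ^{1-\rho}|A(s)|$ for $4\le s\le n-q$.

(b) Let $\kappa_q=-\rho\,\Gamma(q-\rho)>0$. For each $\eta>0$ there is a constant $K_\eta$ such that $|D_qb_s/A(s)-\kappa_q|\le\eta$ whenever $s\ge K_\eta$ and $t\ge K_\eta J$.
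\end{lemm}

\begin{proof}
Let $J$ be the least positive integer such that $|nV_j-j|\le j^{3/4}$ for all $J\le j\le n$. By Bernstein's inequality for binomial variables, this inequality fails at a given $j$ with probability at most $2e^{-c\sqrt j}$, which gives the tail bound. By monotonicity, $V_j\le2\max(j,J)/n$ for all $j$.

The function $h$ is bounded on $[2,\infty)$. Together with the second condition in \eqref{eq:second}, this makes $h(1/V)$ square integrable for uniform $V$. By Chebyshev's inequality, for a suitable $C_0$ the event
\[
\Omega_n=\Bigl\{V_{\lceil n/4\rceil}\le\tfrac12,\ \textstyle\sum_j|h_j|\le C_0n\Bigr\}
\]
has probability $1-O(1/n)$.

Potter's bounds give $|h(y)|\le C|A(y)|\le C|A(s)|(1+s/y)^{1-\rho}$ for $y\ge2$ and $s\ge1$. Hence, on $\Omega_n$,
\begin{equation}
\label{eq:potter}
|h_j|\le C|A(s)|\,(1+u+J/t)^{1-\rho},\qquad j\le n/4 .
\end{equation}
For $s\le n/2$, Lemma \ref{lemm:weights}(a) gives $|D_qa_{s,j}|\le Ct^{-1}e^{-u/4}$. The indices $j>n/4$ thus contribute at most $Cse^{-s/16}$ to $D_qb_s$. This is $O(|A(s)|)$, and it is $o(|A(s)|)$ as $s\to\infty$. The other indices are controlled by \eqref{eq:potter}, which proves (a) for $s\le n/2$. For $s>n/2$ we argue in the same way, using $|D_qa_{s,j}|\le Cj^{q+1}2^{-j}$ from Lemma \ref{lemm:weights}(b).

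For (b), consider any sequence of $n$, $s$ and outcomes in $\Omega_n$ along which $s\to\infty$ and $t/J\to\infty$. Uniformly for $u$ in compact subsets of $(0,\infty)$ we have $sV_j/u\to1$, and so $h_j/A(s)\to u^{-\rho}/\rho$ by regular variation. Lemma \ref{lemm:weights}(a), \eqref{eq:potter} and dominated convergence give
\[
\frac{D_qb_s}{A(s)}\to\int_0^\infty(u\varphi_q(u))'\,\frac{u^{-\rho}}\rho\,du=\int_0^\infty\varphi_q(u)\,u^{-\rho}\,du=\kappa_q .
\]
As the sequence was arbitrary, (b) follows.
\end{proof}

The next lemma turns these approximations into exact counts. Given $K$ and $L$ with $2K+1\le L\le\log n$, let $d(\tau)=\min(\tau,L-\tau)$, and let $I$ be the convex hull of the grid points in $[K,L-K]$.

\begin{lemm}
\label{lemm:match}
Fix $q\in\{0,1\}$, and let $K$ be large. There is an event of probability at least $1-C/K$, with $C$ independent of $n$, $K$ and $L$, on which $\Lambda\le d^2$ throughout $I$ and the following holds. Whenever a sequence $g$ satisfies
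\begin{equation}
\label{eq:close}
\bigl|\sqrt t\,D_lg(s)-G_l(\tau_s)\bigr|\le e^{-\delta d(\tau_s)/2},\qquad l=q,\,q+1,\quad\tau_s\in I,
\end{equation}
the count $\ch(\nabla^qg(s):\tau_s\in I)$ equals the number of zeros of $G_q$ in $I$. If $q=0$ and $g$ is a smooth function of real $s$ that satisfies \eqref{eq:close} with $D_1=-s\partial_s$, then its zeros in this range are simple, and their number equals that of $G_0$.
\end{lemm}

\begin{proof}
Let $Y=|G_q|+|G_{q+1}|$. We first show that $\PP[\inf_{[0,1]}Y\le x]\le Cx^{1/3}$ for $0<x<1$. By \eqref{eq:G} and Markov's inequality, the Lipschitz constant of $Y$ on $[0,1]$ exceeds $x^{-1/3}$ with probability at most $Cx^{1/3}$. Otherwise, $\inf Y\le x$ forces $Y\le2x^{2/3}$ at some multiple of $x$ in $[0,1]$. As $\varphi_q$ and $\varphi_{q+1}$ are linearly independent, $(G_q(\tau),G_{q+1}(\tau))$ has a bounded density on $\RR^2$. This event therefore has probability at most $Cx^{-1}x^{4/3}$, as required.

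By a union bound over unit intervals and \eqref{eq:Lambda}, with probability at least $1-C/K$,
\[
Y\ge d^{-6}\ \text{ and }\ \Lambda\le d^2\ \text{ on }I,\qquad|G_q|>d^{-7}\ \text{ at both ends of }I .
\]
We work on this event. Let $O=\{\tau\in I:|G_q(\tau)|<d(\tau)^{-7}\}$. At grid points outside $O$, \eqref{eq:close} shows that $\nabla^qg$ has the sign of $G_q$.

Now let $(\alpha,\alpha')$ be a component of $O$. On it, $|G_{q+1}|\ge d^{-6}/2$. By \eqref{eq:G}, $G_q'$ has constant sign there, and its modulus is at least $d^{-6}/4$, which exceeds the slope of $d^{-7}$. Thus $G_q$ has exactly one zero in the component, and it has opposite signs at $\alpha$ and $\alpha'$, where $|G_q|=d^{-7}$.

We have $|G_q'|\le Cd^2$, while the grid spacing at $\tau_s$ is at most $1/s\le e^{-d(\tau_s)}$. So the component contains grid points, and at the first and last of them $\nabla^qg$ has the signs of $G_q(\alpha)$ and $G_q(\alpha')$. Finally, \eqref{eq:close} shows that $\nabla^{q+1}g$ has constant sign on the grid points of the component, so that $\nabla^qg$ is strictly monotone there. Each component therefore accounts for exactly one sign change, and there are no others.

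For real $s$, the same bounds show that $g$ has no zero outside $O$, and that on each component it has a nonvanishing derivative and opposite signs at the ends.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Lemma \ref{lemm:identity}]
By Lemma 3.1 of \citet{wager}, $\gh(s)$ is the average over $s$-subsets of the log ratio of their two largest elements. The spacing $Z_j/j$ is part of this log ratio exactly when the subset contains precisely one of the top $j$ observations. There are $j\binom{n-j}{s-1}$ such subsets. This gives the first formula, and \eqref{eq:identity} follows from the binomial theorem. Summing by parts,
\[
\binom ns\bigl(\gh(s)-c\bigr)=\sum_{j=1}^{n-1}\binom{n-1-j}{s-2}\,j\,(H_j-c).
\]
This is the coefficient of $y^{s-2}$ in $R(1+y)$, where $R(x)=\sum_jj(H_j-c)x^{n-1-j}$. By the Budan--Fourier theorem, the coefficients of $R(1+y)$ have no more sign changes than those of $R(x)$.
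\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:count}]
Fix $q\in\{0,1\}$ and a large $K$, and let $g(s)=e_s+b_s/\gamma$. By \eqref{eq:split}, $N_{q,n}$ counts the sign changes of $\nabla^qg$. We divide the values of $s$ into a few ranges; each junction adds at most one sign change.

\emph{The range $\tau_s\le K$.} By Lemmas \ref{lemm:noise}(c) and \ref{lemm:bias}(a), for every $l$ we have $n^l\nabla^lg(s)-(-1)^lB^{(l)}(s/n)\to0$ uniformly in probability. Since $B^{(q)}\not\equiv0$, Lemma \ref{lemm:window} below shows that the number of sign changes is $O_P(1)$.

\emph{The range $K\le\tau_s\le L-K$.} Here $\varepsilon\le2e^{-d(\tau_s)}$. In the second-order case $|A(s)|\le|A(s^*)|$ for $s\ge s^*$, so Lemma \ref{lemm:bias}(a) gives, on $\Omega_n$,
\begin{equation}
\label{eq:smallbias}
\sqrt t\,|D_lb_s|\le CJ^{1-\rho}e^{-(L-\tau_s)/2},\qquad\tau_s\le L .
\end{equation}
With Lemma \ref{lemm:noise}(a), this shows that \eqref{eq:close} holds on the event of Lemma \ref{lemm:match} intersected with $\Omega_n\cap\{\Xi,J\le K\}$. On that intersection, the number of sign changes equals the number of zeros of $G_q$ in $I$. By stationarity, $G_q$ has $O_P(1)$ zeros in $[0,L]\setminus I$.

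In the Pareto case fewer than $e^K$ values of $s$ remain. In the second-order case there are two more ranges.

\emph{The range $|\tau_s-L|\le K$.} Let $\Phi_n$ be the function $\Phi$ of Theorem \ref{theo:thresh} with $G_0(L+\cdot)$ in place of $G_0$. It has the law of $\Phi$, and it is real analytic because its random part is $\sigma$ times a Laplace transform. Differentiating under the integral sign,
\begin{equation}
\label{eq:Phi}
(-\sigma)^l\,\Phi_n^{(l)}(\sigma)=\gamma\sqrt\sigma\,G_l(L-\log\sigma)+\chi\kappa_l\sigma^\rho .
\end{equation}
In particular, almost surely $\Phi_n^{(q)}\not\equiv0$. For $\sigma=s/s^*$ we have $\tau_s=L-\log\sigma$, and $\sqrt{t^*}A(s)-\chi\sigma^\rho\to0$ uniformly on this range. Lemmas \ref{lemm:noise}(a) and \ref{lemm:bias}(b) thus give, for every $l$ and uniformly in probability,
\begin{equation}
\label{eq:window}
\sqrt{t^*}\,(s^*)^l\,\nabla^l\bigl(\gh(s)-\gamma\bigr)-(-1)^l\Phi_n^{(l)}(s/s^*)\to0 .
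\end{equation}
By Lemma \ref{lemm:window}, there are $O_P(1)$ sign changes.

\emph{The range $\tau_s\ge L+K$.} By Lemma \ref{lemm:bias}(b), there is an integer $s_0\ge4$ such that, on $\Omega_n$ and for $q=0,1$,
\begin{equation}
\label{eq:signbias}
\chi D_qb_s\ge\tfrac12\kappa_q|A(s)|\qquad\text{if }s\ge s_0\text{ and }t\ge s_0J .
\end{equation}
On the present range, $\sqrt t\,|A(s)|\ge\frac12e^{(\tau_s-L)/2}$. By Lemma \ref{lemm:noise}(a) and \eqref{eq:Lambda}, with probability at least $1-C/K-o(1)$ we also have $\sqrt t\,|D_qe_s|\le C(\tau_s-L)^2$ for all $s\ge4$ in the range. Hence, with probability at least $1-C/K-o(1)$,
\begin{equation}
\label{eq:monotone}
\chi D_q\bigl(\gh(s)-\gamma\bigr)\ge\tfrac14\kappa_q|A(s)|,\qquad s_0\le s\le e^{-K}s^* .
\end{equation}
There are then at most $s_0$ sign changes.

The exceptional probabilities above vanish when $n\to\infty$ and then $K\to\infty$. This proves \eqref{eq:coupling}.

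For the last assertion we use the theorem of \citet{cuzick} and \citet{slud}. If a centered stationary Gaussian process has a smooth correlation function $r$ with $r,r''\in L^2(\RR)$, then its number of zeros in $[0,L]$, centered at $L\sqrt{-r''(0)}/\pi$ and divided by $\sqrt L$, has a nondegenerate centered normal limit. For $G_0$ and $G_1$, the values of $-r''(0)$ are $1/4$ and $3/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:miss}]
Let $\Pi(T,a)=\PP[G_0>a\text{ on }[0,T]]$. \citet[Section 3.1]{ftz} prove that a power series with independent standard Gaussian coefficients has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability asymptotic to a constant multiple of $\epsilon^{3/8}$. In the variable $\tau$ defined by $x=\tanh(\tau/2)$, that series has correlation $\sech(\tau/2)$. Hence $\Pi(T,0)=e^{-(3/16+o(1))T}$.

Adding to $W$ a drift with derivative $\lambda x^{-1/2}1\{1/2\le x\le e^T\}$, where $\lambda>0$, raises $G_0$ by at least $c\lambda$ on $[0,T]$. Its squared Cameron--Martin norm is $\lambda^2(T+\log2)$. The Cameron--Martin formula and H\"older's inequality give, for $a<a'$, $r>1$ and $T\ge1$,
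\[
\Pi(T,a)\le\Pi(T,a')^{1/r}\exp\bigl\{C(a'-a)^2T/(r-1)\bigr\}.
\]
It follows that $\Pi(1,1)>0$, and that
\begin{equation}
\label{eq:persist}
\Pi(T,a_T)=e^{-(3/16+o(1))T}\qquad\text{whenever }a_T\to0 .
\end{equation}

Fix a small $\eta>0$, and let $I_\eta=[\eta L,(1-\eta)L]$. In the Pareto case set $\chi=1$ and ignore $\Omega_n$ and $J$. Recall that $c\log n\le L\le\log n$. For any fixed $\theta>0$, the event
\[
\Omega_n'=\Omega_n\cap\Bigl\{J\le\log^3n,\ \ \Xi\le n^\theta,\ \sup_{[0,\log n]}\Lambda\le n^\theta\Bigr\}
\]
has probability $1-O(1/n)$. Take $\theta$ small in terms of $\eta$. By \eqref{eq:G}, Lemma \ref{lemm:noise}(a), \eqref{eq:smallbias} and \eqref{eq:signbias}, there are constants $a_n\to0$ such that on $\Omega_n'$:
\begin{itemize}
\item[(i)] $|\sqrt t\,e_s-G_0(\tau)|\le a_n$ if $\tau,\tau_s\in I_\eta$ and $|\tau-\tau_s|\le2e^{-\eta L}$;
\item[(ii)] $\sqrt t\,|b_s|\le\gamma a_n$ if $\tau_s\le(1-\eta)L$;
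\item[(iii)] $\chi b_s\ge0$ if $\tau_s\ge\eta L$ and $s\ge s_0$;
\item[(iv)] $\chi(\gh(s)-\gamma)>0$ if $\tau_s\ge(1+\eta)L$ and $s\ge s_0$.
\end{itemize}

Every $\tau\in I_\eta$ is within $2e^{-\eta L}$ of a grid point in $I_\eta$. If the plot has no crossing, (i) and (ii) imply that $G_0$ or $-G_0$ exceeds $-3a_n$ throughout $I_\eta$. The probability in the theorem is thus at most $2\,\Pi((1-2\eta)L,-3a_n)+O(1/n)$. By \eqref{eq:persist}, this gives the upper bound as $\eta\downarrow0$.

For the lower bound, define
\[
\mathcal A=\{\chi e_s>0\text{ for all }\tau_s\in I_\eta\},\qquad
\mathcal A_i=\{\chi\sqrt t\,e_s>\tfrac14\text{ for all }s\ge2\text{ with }\tau_s\in[i,i+1]\}.
\]
By (i), $\PP[\mathcal A]\ge\Pi((1-2\eta)L,a_n)-O(1/n)$. We claim that $\PP[\mathcal A_i]\ge c$ for all integers $i\ge0$ and large $n$. Fix a large $K$.

If $K\le i\le\log n-K$, the error bound in Lemma \ref{lemm:noise}(a) stays below $1/2$ on $[i,i+1]$ except with probability $\Pi(1,1)/2$. So $\PP[\mathcal A_i]\ge\Pi(1,1)/2$.

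If $i>\log n-K$, only values $s<e^K$ are involved. For each of them, $\sqrt t\,e_s$ has variance at least $1/s$, and its coefficients are at most $t^{-1/2}$. By the central limit theorem, $\PP[\chi\sqrt t\,e_s>1/4]$ is bounded below. The weights $w_{s,j}$ are nonnegative, so these events are increasing in the independent variables $\chi\xi_j$. By Harris's inequality, the probability of their intersection is at least the product of their probabilities.

If $i<K$, consider the event that $\chi\xi_j\ge1/2$ for $j\le j_0$ and $|\xi_j|\le j$ for $j>j_0$. It has positive probability. On it, $\chi e_s\ge\frac12-\sum_{j>j_0}(j+\frac12)w_{s,j}$, and by Lemma \ref{lemm:weights}(b) this exceeds $1/4$ for a suitable fixed $j_0$. The claim is proved.

Cover $[0,\eta L]\cup[(1-\eta)L,(1+\eta)L]$ by at most $3\eta L+4$ intervals $[i,i+1]$. If $\Omega_n'$, $\mathcal A$ and the corresponding $\mathcal A_i$ all occur, then (ii)--(iv) show that $\chi(\gh(s)-\gamma)>0$ for all $s\ge s_0$. By Harris's inequality again, this has probability at least $c^{3\eta L+4}\,\PP[\mathcal A]-O(1/n)$. Since $c$ does not depend on $\eta$ and $1/n\le e^{-L}$, the lower bound follows from \eqref{eq:persist} as $\eta\downarrow0$.
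\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:thresh}]
As in \eqref{eq:Phi},
\[
-\sqrt\sigma\,\Phi'(\sigma)=\gamma G_1(-\log\sigma)+\chi\kappa_1\sigma^{\rho-1/2}.
\]
By \eqref{eq:G} and \eqref{eq:Lambda}, the second term dominates as $\sigma\downarrow0$. As $\sigma\to\infty$ it vanishes, while $G_1$ is ergodic and so keeps returning to values above $1$ and below $-1$. Thus $\Phi'$ has a smallest zero, which is simple by Bulinskaya's lemma.

Let $\hat\sigma_n$ be the smallest critical point of $\Phi_n$. With probability tending to one as $n\to\infty$ and then $K\to\infty$, it lies in $(e^{-K},e^K)$ and \eqref{eq:monotone} holds with $q=1$. The latter excludes turning points between $s_n$ and $e^{-K}s^*$. Since $\Phi_n'$ changes sign at $\hat\sigma_n$, \eqref{eq:window} with $l=1$ gives $\hat s/s^*-\hat\sigma_n\to0$ in probability. The joint limit follows from \eqref{eq:window} with $l=0$.

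For the second rule, we first show that $\mu_n=\min_{s\ge s^*}\gh(s)$ is bounded away from zero in probability. By Lemma \ref{lemm:bias}(a), $\max_{s\ge s^*}|b_s|\to0$ in probability. For $K\le\tau_s\le L$ we have $|e_s|\le Ce^{-\tau_s/2}(\Xi+\Lambda(\tau_s))$. By \eqref{eq:Lambda}, this is uniformly below $1/2$ with probability close to one when $K$ is large. For $\tau_s\le K$ we have $1+e_s\ge w_{s,1}E_1\ge e^{-K}E_1$. So $1/\mu_n=O_P(1)$.

Now multiply the criterion \eqref{eq:rule} by $t^*$. At $s=\lceil s^*\rceil$ it is $O_P(1)$, by \eqref{eq:window}. For $s\ge e^Ks^*$, its second term is at least $e^K\mu_n^2/4$. For $s_n\le s\le e^{-K}s^*$, its first term is at least $t^*(D_1\gh(s))^2$, which on the event \eqref{eq:monotone} is at least $ce^{-2\rho K}$. Both lower bounds diverge with $K$, so $\log(\tilde s/s^*)=O_P(1)$. The bound on $\gh(\tilde s)-\gamma$ then follows from \eqref{eq:window}.
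\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:descartes}]
The number $\nu_n$ counts the zeros of $B_n$ in $(0,1)$. Fix a large integer $M$, and put $K=\log M$, $L=\log n$ and $m=\lfloor n/M\rfloor$. Consider the event of Lemma \ref{lemm:match} for $q=0$, intersected with $\{\Xi\le K,\ |S_n|\le K\sqrt n\}$. On it, Lemma \ref{lemm:noise} shows that both $e_s$ and $s\mapsto B_n(s/n)$ satisfy \eqref{eq:close}. Hence
\begin{equation}
\label{eq:exact}
\ch(e_M,\dots,e_m)=\#\{\text{zeros of }B_n\text{ in }[M/n,\,m/n]\},
\end{equation}
outside an event whose probability vanishes when $n\to\infty$ and then $M\to\infty$. The first $M$ terms have fewer than $M$ sign changes, and $\ch(e_m,\dots,e_n)=O_P(1)$ by Lemmas \ref{lemm:noise}(c) and \ref{lemm:window}. As $\bar\nu_n\ge\nu_n$, the overcount is bounded in probability.

Suppose now that $\xi_1$ has no atoms. Almost surely no $e_s$ vanishes, so sign changes add over the ranges $[1,M]$, $[M,m]$ and $[m,n]$. The function $B(p)/p-\xi_1$ is independent of $\xi_1$ and has countably many critical values. Thus $B$ almost surely has only simple zeros in $[1/M,1]$, and none at the endpoints. Since $B_n\to B$ there together with derivatives, $B_n$ eventually has as many zeros in $[m/n,1]$ as $B$ has in $[1/M,1]$. By Lemma \ref{lemm:window}, $\ch(e_m,\dots,e_n)$ equals the same number with probability tending to one. Writing
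\[
\Delta_{n,M}=\ch(e_1,\dots,e_M)-\#\{\text{zeros of }B_n\text{ in }(0,M/n)\},
\]
we conclude from \eqref{eq:exact} that
\begin{equation}
\label{eq:local}
\lim_{M\to\infty}\limsup_{n\to\infty}\PP\bigl[\bar\nu_n-\nu_n\ne\Delta_{n,M}\bigr]=0 .
\end{equation}

Let $\Psi_n(z)=n^{-1/2}P_n(z/n)=n^{-1/2}\sum_j\xi_j(1+z/n)^{n-j}$. Its finite-dimensional distributions converge to those of $\Psi$ by Lindeberg's theorem. The bound $\EE|\Psi_n(z)|^2\le e^{2|z|}$ for complex $z$ gives tightness, so $\Psi_n\Rightarrow\Psi$ as entire functions. By \eqref{eq:P}, $e_s$ has the sign of $\Psi_n^{(s-1)}(0)$. Under $z=np/(1-p)$, the zeros of $B_n$ in $(0,M/n)$ become those of $\Psi_n$ in $(0,M/(1-M/n))$. Almost surely the real zeros of $\Psi$ are simple, $\Psi(M)\ne0$, and $\Psi^{(l)}(0)\ne0$ for all $l\ge0$. Therefore
\[
(\Delta_{n,M},\Delta_{n,M'})\Rightarrow(\Delta_M,\Delta_{M'})\qquad\text{for all }M,M'.
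\]
With \eqref{eq:local}, this shows that $\PP[\Delta_M\ne\Delta_{M'}]\to0$ as $M,M'\to\infty$. So $\Delta_M$ converges in probability to a finite limit $\Delta$, and $\bar\nu_n-\nu_n\Rightarrow\Delta$. By Descartes' rule, $\Delta$ is even and nonnegative.

It remains to show that $\Delta$ has unbounded support. The support of $\Psi$ in $C^1[0,1]$ is the closure of the functions $\int_0^1e^{zx}\phi(x)\,dx$ with $\phi\in L^2[0,1]$. This closed subspace contains each $z\mapsto e^{zx}$ with $0\le x\le1$. Differentiating in $x$ at $0$ shows that it contains all polynomials, so it is the whole space. Given $r$, it thus has positive probability that $\Psi>0$ on $[0,1]$ while $\Psi'$ changes sign at least $r$ times in $(0,1)$. This is an open condition, so $\Psi_n$ satisfies it with probability bounded away from zero. When it does, Rolle's theorem gives $P_n'$ at least $r+\nu_n-1$ positive zeros. The coefficients of $P_n'$ have at most $\bar\nu_n$ sign changes, and so $\bar\nu_n-\nu_n\ge r-1$. Hence $\PP[\Delta\ge r-1]>0$.
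\end{proof}

\subsection{Sign Changes on a Compact Window}

The following elementary fact was used above at the edges of the plot.

\begin{lemm}
\label{lemm:window}
Let $\psi$ be a random real analytic function near a compact interval $\mathcal I$, almost surely not identically zero, and let each $\psi_n$ have the law of $\psi$. Let $m_n\to\infty$, and let $y_n(s)$ be random sequences, indexed by consecutive integers whose multiples of $1/m_n$ fill out $\mathcal I$ up to $O(1)$ terms at each end. Suppose that, for each $l\ge0$,
\[
\max_s\bigl|m_n^l\nabla^ly_n(s)-(-1)^l\psi_n^{(l)}(s/m_n)\bigr|\to0
\]
in probability, the maximum being over the $s$ at which the difference is defined. Then $\ch(y_n)=O_P(1)$. If almost surely $\psi$ has only simple zeros in $\mathcal I$ and none at its endpoints, then with probability tending to one $\ch(y_n)$ equals the number of zeros of $\psi_n$ in $\mathcal I$.
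\end{lemm}

\begin{proof}
At each point of $\mathcal I$, some derivative of $\psi$ is nonzero. By compactness, the following event therefore has probability tending to one as $r\to\infty$: when $\mathcal I$ is cut into $r$ equal pieces, each piece has an $l\le r$ with $|\psi^{(l)}|\ge1/r$ throughout it. On the corresponding event for $\psi_n$, and outside an event of probability $o(1)$, the sequence $\nabla^ly_n$ has a constant strict sign on that piece. Taking a difference lowers the number of sign changes by at most one, so $y_n$ has at most $l$ sign changes on the piece. Thus $\ch(y_n)\le r(r+1)$.

Under the additional assumption, with probability tending to one $y_n$ has the sign of $\psi_n$ outside small disjoint neighborhoods of the zeros of $\psi_n$, and is strictly monotone inside each of them. Each zero then accounts for exactly one sign change.
\end{proof}

\end{document}
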